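# The number of paths needed in pathwise dual empirical maximisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dual approach to optimal stopping, a linear combination of $K$ basis martingales is fitted to $N$ simulated paths. Belomestny, Hildebrand and Schoenmakers identified a class of penalties for which this is a convex program, and recommended minimising the empirical maximum. We determine how many paths are needed, in the worst case over rewards, to recover a surely optimal martingale lying in the span of the basis. If the basis is a $K$-dimensional Brownian motion observed at $T$ exercise dates, the answer at confidence $1-\delta\ge 1/2$ is, up to absolute constants,
$$H\Big(\log\frac1\delta+\frac{K}{\log^3H}\Big).$$
Here $1/H$ is the probability that a scalar Brownian motion is positive at all the dates. The empirical maximum attains this order, and no other penalty in the class does better. For equidistant dates, $H$ is of order $\sqrt T$. In the worst case over all nondegenerate conditionally Gaussian bases, there is a sharp threshold at $K2^T$ as $K\to\infty$. For Brownian bases, a non-convex rule needs only $O((K+H)\log 2T)$ paths at fixed confidence.

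**Keywords:** optimal stopping, dual martingale, sample complexity, persistence probability, random convex hull

**AMS Subject Classification:** 60G40, 60D05, 60G15, 65C05.

## 1 Introduction

Let $Z_0,\dots,Z_T$ be a square integrable reward process, adapted to a filtration $(\mathcal F_j)$ with trivial $\mathcal F_0$, and let $Y^*=\max_\tau \mathbb E Z_\tau$, the maximum being over stopping times. Throughout we assume $Z_0<Y^*$, so that optimal stopping times take values in $\{1,\dots,T\}$. The duality of Rogers [17] and Haugh and Kogan [13] provides a martingale $M^*$ with $M_0^*=0$ and
$$Y^*=\max_{0\le j\le T}(Z_j-M_j^*)\quad\text{a.s.}\tag{1}$$
Following [18], we call any such martingale *surely optimal*.

To approximate one, fix a martingale $M$ with values in $\mathbb R^K$ and $M_0=0$, called the *basis*, and put
$$\mathcal Z(\alpha)=\max_{0\le j\le T}(Z_j-\alpha\cdot M_j),\qquad \alpha\in\mathbb R^K.$$
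Given $N$ independent paths, indexed by superscripts, one solves
$$\inf_\alpha\ g\big(\mathcal Z^{(1)}(\alpha),\dots,\mathcal Z^{(N)}(\alpha)\big).\tag{2}$$
Desai, Farias and Moallemi [10] took $g$ to be the mean, and Belomestny [3] added a variance penalty. Belomestny, Hildebrand and Schoenmakers [4] found a condition on the penalty which makes (2) convex. The largest penalty satisfying it leads to
$$\inf_\alpha\ \max_{n\le N}\mathcal Z^{(n)}(\alpha).\tag{3}$$

The error bound for (3) in [4, Theorem 3.1] holds on the event
$$\mathcal E_\kappa(\tau)=\Big\{\max_{n\le N} z\cdot M_\tau^{(n)}\ge\kappa|z|\ \text{ for all }z\in\mathbb R^K\Big\}.$$
Here $\kappa>0$, the $M_\tau^{(n)}$ are the sampled copies of $M_\tau$, and $\tau$ can be any optimal stopping time. For conditionally Gaussian bases, the probability of this event is estimated in [4] by a sphere covering argument. The resulting bound decays in $N$ at a rate of order at most $4^{-T}$, whatever the exercise dates. For fixed $T$ and suitable bases it shows that $N\ge K^{1+a}$ paths suffice, for any $a>0$. Later work on the dual problem introduced randomised objectives [5] and backward least squares [1]. These methods are not of the form (2).

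The strongest applicable estimate that we know is due to Hayakawa, Lyons and Oberhauser [14]. If every half-space through the origin has probability at least $1/H$, then $3KH$ independent points contain the origin in their convex hull with probability greater than $1-2^{-K}$. For general distributions the order $KH$ is optimal. The law of $M_\tau$, however, is constrained by the fact that $\tau$ cannot look ahead.

Our purpose is to find the true number of paths. For Brownian bases we obtain its order simultaneously in the dimension, the confidence level and the exercise dates. In the leading term it is smaller than the bound from [14] by a factor $\log^3H$. The matching lower bound holds for every penalty admitted in [4].

Section 2 reduces the question to the geometry of the stopped basis. Section 3 states the main results, and Section 4 treats procedures outside the class of [4]. The longer proofs are in the Appendix. The letters $c,C$ denote positive absolute constants, which may change from line to line and have not been optimised.

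## 2 Monotone penalties in the dual problem

We call the basis *conditionally Gaussian* if, given $\mathcal F_{j-1}$, each increment $M_j-M_{j-1}$ is centred Gaussian with nonsingular covariance. All bases below are of this kind, so $M_1,\dots,M_T$ have densities.

If $M^*$ is surely optimal and $\tau$ is optimal, then $Z_\tau-M^*_\tau$ is at most $Y^*$ and has mean $Y^*$. Hence
$$Z_\tau-M_\tau^*=Y^*\quad\text{a.s.}\tag{4}$$
A reward is *representable* if $\alpha^*\cdot M$ is surely optimal for some $\alpha^*$. This vector is unique, by (4) and the existence of densities.

An objective $g:\mathbb R^N\to\mathbb R$ is *monotone* if it is nondecreasing in each coordinate and $g(y,\dots,y)=y$ for all $y$. The objectives admitted in [4, Lemma 2.2] consist of the mean plus a convex, positively homogeneous function of the centred sample. They are required to have a nonnegative subgradient at every point, and are therefore monotone.

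Part (i) of the next lemma is the argument of [4, Appendix D]. Part (ii) is a converse.

**Lemma 2.1**

*(i) Let $M^*$ be surely optimal and $\tau$ optimal. On $\mathcal E_\kappa(\tau)$, problem (3) has a solution, and every solution $\hat\alpha$ satisfies*
$$|\hat\alpha-\alpha|\le\frac2\kappa\max_{n,j}\big|M_j^{*,(n)}-\alpha\cdot M_j^{(n)}\big|\qquad\text{for all }\alpha\in\mathbb R^K.\tag{5}$$
*In particular, $\hat\alpha=\alpha^*$ for a representable reward.*

*(ii) Let $\tau\ge1$ be any stopping time and let $\Lambda>0$. The reward $Z_j=\Lambda 1_{\{\tau=j\}}$ is representable with $\alpha^*=0$. On the event*
$$\mathcal S(\tau)=\big\{0\notin\operatorname{conv}(M_\tau^{(1)},\dots,M_\tau^{(N)})\big\},$$
*the vector $\alpha^*$ does not solve (2) for any monotone $g$.*

**Proof.** (i) Write $\Delta$ for the maximum in (5). By (1), the objective of (3) is at most $Y^*+\Delta$ at $\alpha$. By (4), it is at least $Y^*-\Delta+\kappa|z|$ at $\alpha-z$. Both assertions follow.

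(ii) We have $Y^*=\Lambda=\mathcal Z(0)$. For $|\alpha|<r:=\Lambda/(2\max_{n,j}|M_j^{(n)}|)$,
$$\mathcal Z^{(n)}(\alpha)=\Lambda-\alpha\cdot M_\tau^{(n)}.$$
On $\mathcal S(\tau)$, strict separation gives such an $\alpha$ with $\alpha\cdot M_\tau^{(n)}>0$ for all $n$. Since $g(x)\le\max_nx_n$, the objective at $\alpha$ is below $\Lambda$, its value at $0$. ∎

**Remark 2.2** For the objectives of [4], the error in (ii) can be made arbitrarily large. On $\{|\alpha|<r\}$ the objective is $\Lambda$ plus a positively homogeneous function which takes a negative value. Thus every solution has norm at least $r$, which is proportional to $\Lambda$, although the approximation error of the basis is zero. Adding $\beta\cdot M_j$ to the reward moves $\alpha^*$ to any prescribed $\beta$.

## 3 Sample size analysis of the penalised problems

The basis is *Brownian*, with dates $0=t_0<t_1<\dots<t_T$, if the conditional covariance of $M_j-M_{j-1}$ is $(t_j-t_{j-1})I$. For a scalar Brownian motion $B$, define
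$$p=\frac1H=\mathbb P(B_{t_1}>0,\dots,B_{t_T}>0).$$
We always have $2\le H\le2^T$. The following theorem is proved in Appendices B–D.

**Theorem 3.1** *Let the basis be Brownian, with arbitrary $K,T\ge1$ and arbitrary dates. For $0<\delta\le1/2$ put*
$$\mathcal N=H\Big(\log\frac1\delta+\frac K{\log^3H}\Big),\qquad \kappa=\frac{\sqrt{t_1}}{300\log^2H}.$$

*(a) If $N\ge C\mathcal N$, then $\mathbb P(\mathcal E_\kappa(\tau))\ge1-\delta$ for every stopping time $\tau$ with values in $\{1,\dots,T\}$.*

*(b) If $N\le c\mathcal N$, then $\mathbb P(\mathcal S(\tau))>\delta$ for some such stopping time.*

Lemma 2.1 turns this into a statement about (2) and (3).

**Corollary 3.2** *Assume the setting of Theorem 3.1. If $N\ge C\mathcal N$, then for each reward the bound (5) holds with probability at least $1-\delta$. If $N\le c\mathcal N$, there is a representable reward with values in $\{0,1\}$ such that, with probability greater than $\delta$, no monotone objective is minimised at $\alpha^*$.*

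For equidistant dates, Sparre Andersen's formula [11, Chapter XII] gives $p=\binom{2T}{T}4^{-T}$. At fixed confidence the number of paths is therefore of order
$$\sqrt T\,\Big(1+\frac K{\log^3(T+1)}\Big).$$
If all ratios $t_{j+1}/t_j$ tend to infinity, the variables $B_{t_j}/\sqrt{t_j}$ become independent. Then $H\to2^T$, and the order becomes $2^T(1+K/T^3)$.

**Remark 3.3** The cube has the following informal explanation. The dates occupy $m\asymp\log H$ geometric scales. A stopping rule can secure a margin $1/m$ for one coordinate of $M_\tau/\sqrt{t_\tau}$ on all but a fraction $O(1/H)$ of the paths. A perturbation of this direction which spoils the margin equally rarely has length of order $m^{-3/2}$. In dimension $K$, such a perturbation can correct about $K/m^3$ exceptional paths. Part (a) shows that no stopping rule does better, even one that uses all the coordinates.

### 3.1 Discussion of conditions

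The bases in [4, Section 3.1] have increments $\int_{t_{j-1}}^{t_j}\phi_k(s,X_{t_{j-1}})\,dW_s$, where $X$ is the state process. They are Brownian in our sense when the integrands are orthonormal for the normalised Lebesgue measure on each interval. Without a restriction on the covariances, the logarithmic gain disappears and the threshold can be located exactly. The proof is in Appendix E.

**Proposition 3.4** *Let $0<\varepsilon<1$ and $K,T\ge1$.*

*(a) If $N\ge(1+\varepsilon)K2^T$, then for every conditionally Gaussian basis and every representable reward, $\alpha^*$ is the unique solution of (3) with probability at least $1-Ce^{-c\varepsilon^2K}$.*

*(b) If $N\le(1-\varepsilon)K2^T$, there are a basis with independent nondegenerate Gaussian increments and a representable reward such that, with probability at least $1-Ce^{-c\varepsilon^2K}$, no monotone objective is minimised at $\alpha^*$.*

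Thus, uniformly over conditionally Gaussian bases, the base $4$ in [4] can be lowered to $2$ and no further.

Our lower bounds use path-dependent rewards. They concern the recovery of the coefficients, which is the subject of [4, Theorem 3.1]. We do not claim that as many paths are needed to price a bounded reward to a fixed accuracy.

## 4 An example of a non-monotone procedure

Among all $\alpha$ for which $\mathcal Z^{(1)}(\alpha)=\dots=\mathcal Z^{(N)}(\alpha)$, choose one with the *largest* common value. This is a non-convex problem, and we make no claim that it can be solved efficiently. It shows that the product of $K$ and $H$ is caused by monotonicity. The term $H\log(1/\delta)$, in contrast, is unavoidable for $H\ge4$ and $\delta\le1/4$.

**Proposition 4.1** *Let the basis be Brownian.*

*(a) For every representable reward, the above rule returns $\alpha^*$ with probability at least $1-(2T)^{K+1}2^{-N}-2Te^{-N/H}$.*

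*(b) For every estimator that sees only the dates and $N$ paths of $(Z,M)$, there is a representable reward for which its error is at least $1/2$ with probability at least $\frac12(1-2/H)^N$.*

**Proof.** (a) We may assume $N\ge K+1$. Call $(\alpha,y)$ consistent if $\mathcal Z^{(n)}(\alpha)=y$ for all $n$. Since $(\alpha^*,Y^*)$ is consistent, only pairs with $y\ge Y^*>Z_0$ matter. Call such a pair heavy if $\mathbb P(\mathcal Z(\alpha)=y)\ge1/2$.

A consistent pair solves $\alpha\cdot M_{j_n}^{(n)}+y=Z_{j_n}^{(n)}$ for $n\le K+1$, with some indices $j_n\ge1$. Each of these $T^{K+1}$ linear systems is almost surely nonsingular. Conditioning on the first $K+1$ paths, we see that some non-heavy pair is consistent with probability at most $T^{K+1}2^{-(N-K-1)}$.

For fixed $j\ge1$, the events $\{Z_j-\alpha\cdot M_j=y\}$ belonging to distinct pairs are disjoint up to null sets. Hence there are at most $2T$ heavy pairs. If $\alpha\ne\alpha^*$, then with probability $p$ we have $(\alpha-\alpha^*)\cdot M_j>0$ for all $j\ge1$, and on this event $\mathcal Z(\alpha)<Y^*$. A heavy pair with $\alpha\neq\alpha^*$ is therefore consistent with probability at most $e^{-Np}$.

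(b) Let $S$ be the first coordinate of $M$. Start from $Z_0=-1$ and $Z_j=\min(0,S_j)$ for $j\ge1$, and define two rewards.

- In the first, replace $Z_T$ by $0$ when $S_1,\dots,S_T$ are all negative. Then $\mathcal Z(0)=0$.
- In the second, replace $Z_T$ by $S_T$ when they are all positive. Then $\mathcal Z(e_1)=0$.

Stopping when the respective maximum is first attained shows that $Y^*=0$ in both cases. So $\alpha^*=0$ in the first problem and $\alpha^*=e_1$ in the second. The two samples coincide with probability $(1-2p)^N$, and on that event the estimator errs by at least $1/2$ in one of the problems. ∎

For example, take equidistant dates, $K\asymp\sqrt T$ and fixed confidence. The rule above needs $O(\sqrt T\log T)$ paths, while monotone objectives need order $T/\log^3T$.

## References

[1] A. Alfonsi, A. Kebaier, and J. Lelong. A pure dual approach for hedging Bermudan options. arXiv:2404.18761.

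[2] F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 49:236–251, 2013.

[3] D. Belomestny. Solving optimal stopping problems via empirical dual optimization. *Ann. Appl. Probab.*, 23:1988–2019, 2013.

[4] D. Belomestny, R. Hildebrand, and J. Schoenmakers. Optimal stopping via pathwise dual empirical maximisation. *Appl. Math. Optim.*, 79:715–741, 2019. Numbering follows the version of August 1, 2017.

[5] D. Belomestny and J. Schoenmakers. From optimal martingales to randomized dual optimal stopping. arXiv:2102.01533.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36:929–965, 1989.

[7] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[8] E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 48:27–42, 2020.

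[9] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14:326–334, 1965.

[10] V. Desai, V. Farias, and C. Moallemi. Pathwise optimization for optimal stopping problems. *Manage. Sci.*, 58:2292–2308, 2012.

[11] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[12] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, pages 84–106. Springer, 1988.

[13] M. Haugh and L. Kogan. Pricing American options: A duality approach. *Oper. Res.*, 52:258–270, 2004.

[14] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields*, 185:705–746, 2023. Numbering follows arXiv:2101.04250.

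[15] S. Mendelson. Learning without concentration. *J. ACM*, 62, Article 21, 2015.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] L. C. G. Rogers. Monte Carlo valuation of American options. *Math. Finance*, 12:271–286, 2002.

[18] J. Schoenmakers, J. Zhang, and J. Huang. Optimal dual martingales, their analysis, and application to new algorithms for Bermudan products. *SIAM J. Financial Math.*, 4:86–116, 2013.

[19] C. Thrampoulidis, S. Oymak, and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

[20] K. Tikhomirov and P. Youssef. When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull? *Ann. Probab.*, 45:965–1002, 2017.

[21] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 11:109–111, 1962.

## A Probabilistic tools

Here we collect the known results used in the proofs. The letters $\xi,\zeta$ denote independent standard Gaussian vectors of the appropriate dimensions.

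**Lemma A.1** ([12], in the form of [19, Theorem II.1]) *Let $G$ be a standard Gaussian $N\times d$ matrix, $\mathcal Y$ a compact subset of the unit sphere of $\mathbb R^N$, and $\psi$ continuous. With $\xi\in\mathbb R^N$ and $\zeta\in\mathbb R^d$,*
$$\mathbb P\Big(\min_{y\in\mathcal Y}\{|G^\top y|+\psi(y)\}\le0\Big)\le2\,\mathbb P\Big(|\zeta|+\min_{y\in\mathcal Y}\{\xi\cdot y+\psi(y)\}\le0\Big).$$

**Lemma A.2** (Hypercontractivity [16, Chapter 11]) *If $U,U'$ are jointly Gaussian with correlation in $[0,\rho]$, then $\mathbb E[\varphi(U)\psi(U')]\le\|\varphi(U)\|_{1+\rho}\|\psi(U')\|_{1+\rho}$.*

**Lemma A.3** ([6]) *Let $0<q,\delta<1$ and $N\ge Cq^{-1}(K\log(2/q)+\log(2/\delta))$. With probability at least $1-\delta$, an i.i.d. sample of size $N$ in $\mathbb R^K$ meets every open half-space of probability at least $q$.*

**Lemma A.4** ([7])

*(i) (Sudakov) If $v_1,\dots,v_k$ are pairwise at distance at least $r$, then $\mathbb E\max_iv_i\cdot\xi\ge cr\sqrt{\log k}$.*

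*(ii) (Symmetrisation, contraction and bounded differences) Let $\varphi:\mathbb R\to[0,1]$ be $L$-Lipschitz with $\varphi(0)=0$. For i.i.d. $X_n$ and a bounded set $\mathcal V$, let $\Psi=\sup_{v\in \mathcal V}R^{-1}\sum_{n\le R}\varphi(v\cdot X_n)$. With independent random signs $\epsilon_n$,*
$$\mathbb E\Psi\le\sup_{v\in\mathcal V}\mathbb E\varphi(v\cdot X_1)+\frac{2L}R\,\mathbb E\sup_{v\in\mathcal V}\sum_{n\le R}\epsilon_n\,v\cdot X_n,\qquad \mathbb P\big(\Psi\ge\mathbb E\Psi+\tfrac12\big)\le e^{-R/2}.$$

We also use Harris's inequality [7]: increasing events determined by independent real variables are positively correlated.

## B Persistence on the exercise dates

In Appendices B–D the basis is Brownian. Fix a unit vector $z_0$ and put
$$S_j=z_0\cdot M_j,\qquad U_j=S_j/\sqrt{t_j},\qquad A=\{U_1,\dots,U_T>0\}.$$
Thus $\mathbb P(A)=p$.

Select dates backwards, starting with $s_1=t_T$. Let $s_{\ell+1}$ be the largest positive date not exceeding $s_\ell/4$, and let $s_m$ be the last date selected. Each $t_j$ with $j\ge1$ lies in exactly one interval $(s_\ell/4,s_\ell]$. We call this $\ell=\ell(j)$ its *level*, so early dates have high levels.

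Write $V_\ell$ for the value of $U$ at the date $s_\ell$. The correlation of the values of $U$ at dates $t\le t'$ is $\sqrt{t/t'}$. Summing geometric series gives
$$\operatorname{Cov}(U_j,V_{\ell(j)})\ge\tfrac12,\qquad \sum_\ell\operatorname{Cov}(U_j,V_\ell)\le4,\qquad \operatorname{Var}\sum_\ell\theta_\ell V_\ell\le3\sum_\ell\theta_\ell^2.\tag{6}$$
For a set $I$ of levels, let $A_I=\{U_j>0\text{ whenever }\ell(j)\in I\}$.

**Lemma B.1**

*(i) $\mathbb P(A_I)\le6^{m-|I|}p$.*

*(ii) On $\{U_j\ge0\}$, we have $\mathbb P(V_k>0\text{ for all }k<\ell(j)\mid\mathcal F_j)\le0.9^{\ell(j)-1}(1+U_j)$.*

*(iii) $6^{-m}\le p\le0.9^m$. In particular, $\frac12\log H\le m\le9.5\log H$.*

*(iv) $\sqrt{2/\pi}\le\mathbb E[V_\ell\mid A]\le\mathbb E[V_\ell^4\mid A]^{1/4}\le C\sqrt\ell$.*

**Proof.** (i) By the arcsine law, Brownian motion is positive on $[1,4]$ with probability $\pi^{-1}\arcsin\frac12=\frac16$. Hence $\mathbb P(A_{\{\ell\}})\ge1/6$. All the events $A_I$ are increasing in the increments of $S$, so Harris's inequality gives (i).

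(ii) From $U=u\ge0$, the value at a date at least four times as large is $U'=\rho u+\sqrt{1-\rho^2}\,\xi$, with $\rho\le1/2$. Therefore
$$\mathbb E[(1+U')1_{\{U'>0\}}]\le\frac12+\frac u{\sqrt{6\pi}}+\frac u2+\frac1{\sqrt{2\pi}}\le0.9(1+u).$$
Iterating along the selected dates proves (ii).

(iii) The same iteration from time $0$ gives $p\le0.9^m$. The lower bound is (i) with $I=\emptyset$.

(iv) All covariances $\operatorname{Cov}(U_j,V_\ell)$ are nonnegative. Thus $x\mapsto\mathbb P(A\mid V_\ell=x)$ is nondecreasing, and it vanishes for $x\le0$. Consequently $\mathbb E[V_\ell\mid A]\ge\mathbb E[V_\ell\mid V_\ell>0]=\sqrt{2/\pi}$.

Let $\Delta_k$ be the increment of $S$ between the dates $s_{k+1}$ and $s_k$, divided by $\sqrt{s_k}$, where $s_{m+1}=0$. It has variance at most one and is independent of $A_{\{k+1,\dots,m\}}$. By (i),
$$\mathbb E[e^{\Delta_k^2/4}\mid A]\le\sqrt2\,6^k.$$
So its conditional $L^4$ norm is at most $C\sqrt k$. The bound $|V_\ell|\le\sum_{k\ge\ell}2^{\ell-k}|\Delta_k|$ completes the proof. ∎

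We move the boundary in $A$ by the Cameron–Martin formula, a standard device in persistence problems (see [2]). Let $G$ be centred and jointly Gaussian with $U$, and let $d_j=\operatorname{Cov}(U_j,G)$. For nonnegative $\Phi$,
$$\mathbb E\Phi(U+d)=\mathbb E\big[\Phi(U)e^{G-\operatorname{Var}(G)/2}\big].\tag{7}$$
Jensen's inequality then gives
$$\mathbb P(U_j>-d_j\text{ for all }j)\ge p\exp\big(\mathbb E[G\mid A]-\tfrac12\operatorname{Var}G\big).\tag{8}$$
We also have
$$d_j\ge0\text{ for all }j\quad\Longrightarrow\quad\mathbb E[G\mid A]\ge0.\tag{9}$$
Indeed, in that case (7) shows that $\mathbb E[1_Ae^{\lambda G-\lambda^2\operatorname{Var}(G)/2}]\ge p$ for $\lambda\ge0$, and we may differentiate at $\lambda=0$.

## C Proof of Theorem 3.1(b)

Take $z_0=e_1$. We treat the two terms of $\mathcal N$ separately.

First let $\tau$ be the first $j\geq 1$ with $S_j<0$, or $T$ if there is none. Then $\mathbb P(S_\tau<0)=1-p$, and so
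$$\mathbb P(\mathcal S(\tau))\ge(1-p)^N\ge4^{-Np}.$$
This exceeds $\delta$ when $N\le cH\log(1/\delta)$. It also settles the case $K=1$, where $\mathcal N\le CH\log(1/\delta)$.

It remains to treat $K\ge2$ and $N\le cK/(pm^3)$. Let $\tau$ be the first $j\ge1$ with $U_j\le-1/m$, or $T$ if there is none. Put $A^-=\{U_j>-1/m\text{ for all }j\}$. We claim that
$$\mathbb E\big[(1+(U_T^+)^2)1_{A^-}\big]\le Cp.\tag{10}$$

Apply (7) with $G=\frac2m\sum_\ell V_\ell$. By (6), $d_j\ge1/m$ and $\operatorname{Var}G\le12/m$. The left side of (10) is thus at most $p\,\mathbb E[(1+V_1^2)e^G\mid A]$. Moreover,
$$\mathbb E[e^{2G}\mid A]\le\big(p^{-1}\mathbb Ee^{2mG}\big)^{1/m}\le6e^{24}.$$
The Cauchy–Schwarz inequality and Lemma B.1(iv) now prove (10).

Set $\lambda=2m^{3/2}$. Outside $A^-$ we have $\lambda U_\tau\le-2\sqrt m$, while on $A^-$ we have $\tau=T$. For an independent standard normal $\xi_1$, it follows that
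$$\mathbb E\big((\lambda U_\tau-\xi_1)^+\big)^2\le e^{-2m}+C\lambda^2p\le Cm^3p.\tag{11}$$

The rest is the separation argument for Gaussian designs used by Candès and Sur [8]. For its use on the convex hull of a single random walk, see [20]. Since $\tau$ depends only on the first coordinate, the vectors $M_\tau^{(n)}/\sqrt{t_{\tau^{(n)}}}$ are the rows of a matrix $(u,G')$. Here $u$ consists of independent copies of $U_\tau$, and $G'$ is an independent standard Gaussian $N\times(K-1)$ matrix.

If $\mathcal S(\tau)$ fails, some unit vector $y\ge0$ satisfies $u\cdot y=0$ and $G'^\top y=0$. Apply Lemma A.1 conditionally on $u$, with $\psi(y)=-\lambda u\cdot y$ on the nonnegative unit vectors. Together with (11), this gives, for every $\theta>0$,
$$\mathbb P(\mathcal S(\tau)^c)\le2\,\mathbb P\big(|\zeta|\le|(\lambda u-\xi)^+|\big)\le2\,\mathbb P(\chi^2_{K-1}\le\theta K)+\frac{CNm^3p}{\theta K}.$$
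A small absolute $\theta$ makes the first term at most $1/8$ for all $K\ge2$. The second is at most $1/8$ for $N\le cK/(pm^3)$. Hence $\mathbb P(\mathcal S(\tau))\ge3/4>\delta$. ∎

## D Proof of Theorem 3.1(a)

Fix $\tau$ and set
$$X=M_\tau/\sqrt{t_\tau},\qquad \gamma=1/(3m^2).$$
Let $X_1,\dots,X_N$ be the sampled copies of $X$. Since $\gamma\sqrt{t_1}\ge\kappa$, it suffices to show that, with probability at least $1-\delta$, every unit vector $z$ satisfies
$$\max_nz\cdot X_n>\gamma.\tag{12}$$

Let $m_0$ be a sufficiently large absolute constant. As in Lemma B.1(i), Harris's inequality gives
$$\mathbb P(z\cdot X>\gamma)\ge\mathbb P(B_t>\sqrt t\text{ on }[1,4])^m.$$
For $m<m_0$ this is bounded below by an absolute constant. Lemma A.3 then applies, because $\mathcal N\ge c(K+\log(1/\delta))$. From now on $m\ge m_0$.

The main step is the following lemma. A stopping rule that serves several directions at once must fail more often in each of them, by a factor exponential in their Gaussian width.

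**Lemma D.1** *Let $z_0,\dots,z_k$ be unit vectors with $\mathbb P(\max_iz_i\cdot X>\gamma)\le\sqrt p$. Let $v_i$ be the orthogonal projection of $z_i$ onto $z_0^\perp$, and put $w=\mathbb E\max_{0\le i\le k}v_i\cdot\xi$. Then*
$$\Sigma(z_0):=\sum_{\ell=1}^m0.9^\ell\,\mathbb P(z_0\cdot X>\ell^{-2})\ge c\,p\,e^{cm\min(w,1)}.$$

**Proof.** Put $h(x)=\max_iv_i\cdot x$, which is nonnegative because $v_0=0$. Let $\nu=\lfloor m/200\rfloor$ and $\ell_0=m-\nu$, and define $J$ by $t_J=s_{\ell_0-1}$. Consider the event
$$A'=\Big\{U_j>\ell(j)^{-2}-1_{\{j\le J\}}\frac{h(M_j)}{\sqrt{t_j}}\ \text{ for all }j\Big\}.$$
In Steps 1 and 2 we show that
$$\mathbb P(A')\ge c\,p\,e^{cm\min(w,1)}.\tag{13}$$
This involves only the law of $M$. For those two steps we may therefore take $M_j=W_{t_j}$, with $W$ a Brownian motion in $\mathbb R^K$.

*Step 1: a random boundary.* We claim that the event
$$E_s=\{h(W_t)\ge w\sqrt s/12\text{ for all }t\in[s/8,2s]\}$$
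has probability at least an absolute constant $c_1>0$. We may assume $w>0$. Since $\mathbb E(v_i\cdot\xi)^+\le w$,
$$|v_i|\le\sqrt{2\pi}\,w.\tag{14}$$
The Gaussian Poincaré inequality gives $\operatorname{Var}h(\xi)\le2\pi w^2$. By the Paley–Zygmund inequality, $h(W_{s/8})\ge w\sqrt s/6$ with probability at least $c$.

Let $v$ attain the maximum defining $h(W_{s/8})$. Conditionally on $W_{s/8}$, the process $v\cdot(W_t-W_{s/8})$, $t\ge s/8$, is a Brownian motion with variance rate at most $2\pi w^2$. It stays above $-w\sqrt s/12$ until time $2s$ with probability at least $c$. This proves the claim.

Let $\chi$ be the continuous function equal to $1$ on $[1/4,1]$, equal to $0$ outside $(1/8,2)$, and linear on the two remaining intervals. Put $b=b_0\min(w,1)$, where $b_0\le1/24$ is a small absolute constant, and define
$$f(t)=b\sum_{\ell=\ell_0}^m1_{E_{s_\ell}}\sqrt{s_\ell}\,\chi(t/s_\ell).$$
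The function $f$ is independent of the process $z_0\cdot W$. At most two summands are nonzero at any $t$, and $\int\chi'^2=9$. Hence
$$0\le f(t_j)\le1_{\{j\le J\}}h(M_j),\qquad\int f'^2\le18b^2(\nu+1),\qquad \frac{\mathbb Ef(t_j)}{\sqrt{t_j}}\ge c_1b\ \text{ if }\ell(j)\ge\ell_0.\tag{15}$$

*Step 2: proof of (13).* Set
$$G_1=\int f'(t)\,d(z_0\cdot W_t),\qquad G_2=2\sum_\ell\ell^{-2}V_\ell.$$
Given $f$, we have $\operatorname{Cov}(U_j,G_1)=f(t_j)/\sqrt{t_j}$. By (6) and Lemma B.1(iv),
$$\operatorname{Cov}(U_j,G_2)\ge\ell(j)^{-2},\qquad\operatorname{Var}G_2\le C,\qquad\mathbb E[G_2\mid A]\le C.$$
Apply (8) to $G_1-G_2$ conditionally on $f$, and then Jensen's inequality in $f$. Using (15), we obtain
$$\mathbb P(A')\ge c\,p\exp\big(\mathbb E[\bar G_1\mid A]-18b^2(\nu+1)\big),\tag{16}$$
where $\bar G_1$ is defined like $G_1$ with $\mathbb Ef$ in place of $f$.

We compare $\bar G_1$ with
$$G_0=\sum_{\ell>\ell_0}\Big(V_\ell-\sqrt{s_\ell/s_{\ell_0}}\;V_{\ell_0}\Big).$$
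The covariance of $G_0$ with $U_j$ vanishes for $t_j\ge s_{\ell_0}$, and it is at most $4$ otherwise. By (15), $\bar G_1-c_1bG_0/4$ has nonnegative covariance with every $U_j$. Thus (9) and Lemma B.1(iv) give
$$\mathbb E[\bar G_1\mid A]\ge\frac{c_1b}4\Big(\nu\sqrt{2/\pi}-C\sqrt m\Big)\ge c\,bm.$$
The last constant does not depend on $b_0$. Choosing $b_0$ small in (16) proves (13).

*Step 3: early stopping.* On $A'\cap\{\tau\le J\}$ we have $U_\tau+h(X)>3\gamma$. If $U_\tau\le\gamma$, then for an index $i$ attaining $h(X)$,
$$z_i\cdot X=(z_i\cdot z_0)U_\tau+h(X)\ge U_\tau-2U_\tau^++h(X)>\gamma.$$
If $U_\tau>\gamma$, then $z_0\cdot X>\gamma$. In either case the event
$$D=\{\tau\le J,\ \max_iz_i\cdot X>\gamma\}\in\mathcal F_J$$
occurs. By hypothesis, $\mathbb P(D)\le\sqrt p$.

Let $I=\{1,\dots,\ell_0-4\}$, so that $A'\subset A_I$. Let $J'$ be the first index with level in $I$. Then $t_{J'}\ge16t_J$, so $U_J$ and $U_{J'}$ have correlation at most $1/4$. By the Markov property,
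$$\mathbb P(D\cap A_I)=\mathbb E\big[\mathbb P(D\mid U_J)\,\mathbb P(A_I\mid U_{J'})\big].$$
Note that $6^\nu\le0.9^{-m/10}\le p^{-1/10}$. Lemmas A.2 and B.1(i) now yield
$$\mathbb P(A'\cap\{\tau\le J\})\le\big(\mathbb P(D)\mathbb P(A_I)\big)^{4/5}\le\big(6^{\nu+4}p^{3/2}\big)^{4/5}\le Cp^{1.12}.$$
By (13), this is at most $\mathbb P(A')/2$ for $m\ge m_0$.

*Step 4: late stopping.* On $A'\cap\{\tau>J\}$ we have $U_\tau>\ell(\tau)^{-2}$, and $V_\ell>0$ for all $\ell<\ell(\tau)$. Separate off the event $\{U_\tau>1\}$ and apply Lemma B.1(ii) on its complement. This gives
$$\mathbb P(A'\cap\{\tau>J\})\le\mathbb P(U_\tau>1)+2\sum_{\ell=1}^m0.9^{\ell-1}\mathbb P(U_\tau>\ell^{-2})\le4\Sigma(z_0).$$
Together with Step 3 and (13), this proves the lemma. ∎

We now prove (12). Put $q=m^4p$ and
$$\mathcal B=\{z:\ |z|=1,\ \mathbb P(z\cdot X>\gamma)\le q\}.$$
Since $\log(2/q)\le Cm$, Lemma A.3 shows that for $N\ge C\mathcal N$, inequality (12) holds for all unit $z\notin\mathcal B$ with probability at least $1-\delta/2$. We may thus assume that $\mathcal B$ is nonempty.

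*The size of $\mathcal B$.* Fix $z_0\in\mathcal B$, and let $\mathcal V$ be the projection of $\mathcal B$ onto $z_0^\perp$. Put
$$k=\lfloor p^{-1/4}\rfloor,\qquad w=\sup_{v_1,\dots,v_k\in\mathcal V}\mathbb E\max(0,v_1\cdot\xi,\dots,v_k\cdot\xi).$$
For $m\ge m_0$ we have $(k+1)q\le\sqrt p$. So Lemma D.1 applies to $z_0$ and any $k$ elements of $\mathcal B$, and
$$c\,p\,e^{cm\min(w,1)}\le\Sigma(z_0)\le9q.$$
It follows that
$$w\le C\frac{\log m}m,\qquad\Sigma(z_0)\ge c\,p\,e^{cmw}.\tag{17}$$
By (14), every $v\in\mathcal V$ has $|v|\le\sqrt{2\pi}\,w\le1/2$. Since $\log k\ge cm$, Lemma A.4(i) shows that $\mathcal V$ is covered by $k$ balls of radius
$$r=Cw/\sqrt m,$$
with centres $v_1,\dots,v_k\in\mathcal V$.

*An event that serves the nearby directions.* The terms of $\Sigma(z_0)$ with $\ell>50\log m$ contribute at most $10m^{-5}q=10p/m$, which is less than $\Sigma(z_0)/2$. Also $\sum_\ell0.9^\ell\ell^4<\infty$. By (17), there is therefore an $\ell\le\min(m,50\log m)$ such that, with $\eta=\ell^{-2}$ and $F=\{z_0\cdot X>\eta\}$,
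$$\beta:=\mathbb P(F)\ge c\,\eta^{-2}p\,e^{cmw}.\tag{18}$$

We need moments of $X$ conditionally on $F$. Let $\Pi$ be an orthogonal projection of rank $d$. For each level $i$, apply Doob's $L^2$ inequality to the submartingale $\exp(|\Pi M_j|^2/(8s_i))$, $t_j\le s_i$. Summing over the levels gives
$$\mathbb Ee^{|\Pi X|^2/16}\le4m\,2^{d/2}.$$
Since $\log(k/\beta)\le Cm$, Jensen's inequality yields
$$\mathbb E[|X|^2\mid F]\le C(K+m),\qquad\mathbb E\big[\max_{i\le k}|u_i\cdot X|\bigm|F\big]\le C\sqrt m\,\max_{i\le k}|u_i|\tag{19}$$
for all deterministic vectors $u_1,\dots,u_k$.

*The sample points in $F$.* The last step is an empirical process argument in the manner of Mendelson's small-ball method [15]. Let $R$ be the number of sample points with $z_0\cdot X_n>\eta$. By Chernoff's bound, $R\ge N\beta/2$ except with probability $e^{-N\beta/8}$.

Condition on such a value of $R$, and relabel these points $X_1,\dots,X_R$. They are independent, with the conditional law of $X$ given $F$. Define
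$$\Psi=\sup_{v\in\mathcal V}\frac1R\sum_{n\le R}\min\Big(1,\frac{2|v\cdot X_n|}\eta\Big).$$
Write each $v\in\mathcal V$ as a centre $v_i$ plus a vector of length at most $r$. Lemma A.4(ii) and (19) give
$$\mathbb E\Psi\le\frac C\eta\Big(w\sqrt m+r\sqrt{\frac{K+m}R}\Big)\le\frac{Cw\sqrt m}\eta+C\sqrt{\frac{w^2K}{m\eta^2R}}.$$
By (18), $\eta^2R\ge cNp\,e^{cmw}$. Using (17), the bound $\eta^{-1}\le C\log^2m$, and $w^2e^{-cmw}\le C/m^2$, we conclude that
$$\mathbb E\Psi\le\frac{C\log^3m}{\sqrt m}+C\sqrt{\frac K{m^3Np}}\le\frac12$$
for $m\ge m_0$ and $N\ge C\mathcal N$. Hence $\Psi<1$ except with probability $e^{-N\beta/4}$.

Suppose that $\Psi<1$, and let $z\in\mathcal B$ with $z\cdot z_0\ge0$. Then $z=\sqrt{1-|v|^2}\,z_0+v$ with $v\in\mathcal V$, and some $n\le R$ has $|v\cdot X_n|<\eta/2$. For this $n$,
$$z\cdot X_n>\frac{\sqrt3-1}2\,\eta>\frac\eta3\ge\gamma.$$

The remaining elements of $\mathcal B$ lie within angle $\pi/6$ of $-z_0$, so any two of them have positive scalar product. If there are such elements, repeating the argument with one of them in place of $z_0$ covers them all.

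In both applications $\beta\ge cp$. The total probability that (12) fails is thus at most $\delta/2+4e^{-cNp}$, which is at most $\delta$ for $N\ge C\mathcal N$. ∎

## E Proof of Proposition 3.4

(a) Let $\tau$ be optimal and put $a=2^{-T}$. For $z\ne0$, all increments of $z\cdot M$ are positive with probability $a$. Hence every half-space through the origin has probability at least $a$ under the law of $M_\tau$, and this law is absolutely continuous.

For such a law, let $r_n$ be the probability that the convex hull of $n$ independent points misses the origin. By [14, Proposition 10],
$$r_n\le\frac{n(1-a)}{n-K}\,r_{n-1},\qquad n\ge K+1.$$
For $n\ge(1+\varepsilon/2)K/a$, the factor is at most $1-a\varepsilon/3$. At least $\varepsilon K/(2a)-1$ such indices $n$ do not exceed $N$, so $r_N\le2e^{-\varepsilon^2K/6}$.

Any $K$ of the sample points are almost surely linearly independent, so the origin is almost surely not a boundary point of the hull. When it is an interior point, $\mathcal E_\kappa(\tau)$ holds for some $\kappa>0$, and Lemma 2.1(i) applies.

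(b) We may assume $K\ge2$. For the first $T-1$ steps take a Brownian basis. Let $\tau$ be the first $j<T$ at which its first coordinate is negative, or $T$ if there is none. Write $\mathbb P(\tau=T)=2a'$. By spreading out the dates we can bring $a'$ arbitrarily close to $2^{-T}$, and so arrange that $Na'\le(1-\varepsilon/2)K$.

Let the last increment be $(\xi_1,\sigma\xi')$, where $(\xi_1,\xi')\in\mathbb R\times\mathbb R^{K-1}$ is an independent standard Gaussian vector and $\sigma>0$. The number $R$ of paths with $\tau=T$ has law $\operatorname{Bin}(N,2a')$.

By Wendel's formula [21] (see also [9]), given $R\ge1$, the vectors $\xi'$ of these paths lie in an open half-space $\{x: v\cdot x<0\}$ with probability $\mathbb P(\operatorname{Bin}(R-1,\frac12)\le K-2)$. For $R=0$ the condition is void. Averaging over $R$, such a $v$ exists with probability at least
$$\mathbb P(\operatorname{Bin}(N,a')\le K-2)\ge1-Ce^{-c\varepsilon^2K}.$$

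On this event, choose $\theta>0$ so small that $z=(1,\theta v)$ satisfies $z\cdot M_\tau^{(n)}<0$ on all paths stopped before $T$. This choice does not involve $\sigma$. For all sufficiently large $\sigma$, the same inequality holds on the other paths.

By Fatou's lemma, and after enlarging $C$, some deterministic $\sigma$ gives $\mathbb P(\mathcal S(\tau))\ge1-Ce^{-c\varepsilon^2K}$. Lemma 2.1(ii) completes the proof. ∎
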